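# Uniform Berry–Esseen Bounds for Solution Sets of Linear-Quadratic Two-Stage Stochastic Programs with Random Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage stochastic programs with complete linear recourse, random right-hand side, polyhedral constraints, linear or convex quadratic first-stage costs, and a nonempty bounded solution set. The solution set obtained from $n$ independent observations is compared with that of the true program after a Gaussian perturbation of its linear cost term. The probabilities that these two sets meet a given box differ by at most $Kn^{-1/2}$. The underlying distribution needs a first moment and enters $K$ only through a positive lower bound on the covariance of the second-stage dual solution. No density, differentiability, growth condition, or uniqueness is assumed. For linear costs outside finitely many hyperplanes the covariance bound is not needed, and one constant serves all distributions. If the costs are linear, the dual polytope has interior points, and the probabilities of all its vertices are bounded away from zero, the same rate holds in total variation after lexicographic tie-breaking. The rate is optimal in both results.

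**Key words.** two-stage stochastic programs, sample average approximation, solution sets, Berry–Esseen bound, total variation, sensitivity analysis

**AMS subject classifications.** 90C15, 90C31, 60F05

## 1. Introduction

A two-stage stochastic program is usually solved after its probability distribution has been replaced by the empirical measure of a sample. The computed solutions are then random, and one wants to know their distribution. The established approach is to differentiate the solution mapping and apply a delta theorem. It gives limit laws for unique solutions under second-order conditions [11], [19]; see [3] for a recent treatment of convex problems. Discrete distributions lead to quite different behavior and have a separate theory [20].

Dentcheva and Römisch [6] dispensed with uniqueness. Assuming that the expected recourse function is locally strongly convex and twice continuously differentiable, they proved that the solution set is semidifferentiable with respect to perturbations in $C^{1,1}$. This yields a set-valued limit theorem for estimators that obey a central limit theorem in that space. The empirical recourse function is polyhedral, so it is not such an estimator.

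We show that in the linear-quadratic case the distribution of the empirical solution set can be described without differentiating anything. The description holds for every sample size, with an error of optimal order, and treats smooth, singular, and discrete distributions alike. The model is that of [6]:

$$\min\{g(x)+Q_\mu(Ax):x\in C\},\tag{1.1}$$

$$Q_\mu(y)=\int_{\mathbb R^s}\tilde Q(\omega-y)\,\mu(d\omega),\qquad \tilde Q(t)=\inf\{\langle q,u\rangle:Wu=t,\ u\ge0\},\tag{1.2}$$

where $A$ is an $(s,m)$-matrix. Our standing assumptions are as follows.

- **(A1)** $\{Wu:u\ge0\}=\mathbb R^s$.
- **(A2)** $M_D=\{d:W^Td\le q\}$ is nonempty.
- **(A3)** $\mu$ has a finite first moment.
- **(A4)** $g(x)=\frac12\langle Hx,x\rangle+\langle c,x\rangle$ with $H$ symmetric and positive semidefinite, $C\subseteq\mathbb R^m$ is a nonempty convex polyhedron, and $g+\tilde Q(-A\,\cdot)$ has bounded level sets on $C$.

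By (A1) and (A2), $M_D$ is a polytope. If $d_1,\dots,d_N$ are its vertices, then $\tilde Q(t)=\max_i\langle d_i,t\rangle$. Since $Q_\mu-\tilde Q(-\,\cdot)$ is bounded, the last part of (A4) says that (1.1) has a nonempty bounded solution set. Put

$$\psi_\mu(z)=\operatorname{argmin}\{g(x)+Q_\mu(Ax)-\langle z,Ax\rangle:x\in C\},\qquad \psi_n=\psi_{\mu_n}(0),$$

where $\mu_n$ is the empirical measure of $n$ independent observations from $\mu$.

*Example 1.1.* Let $m=s=1$, $A=1$, $C=\mathbb R$, $g=0$, and $\tilde Q(t)=|t|$. Then $\psi_\mu(z)$ is the set of $(1+z)/2$-quantiles of $\mu$. The smallest point of $\psi_n$ is distributed as the quantile function of $\mu$ evaluated at a central uniform order statistic. That order statistic is normal up to $O(n^{-1/2})$ in total variation [17]. Hence the empirical solution behaves like $\psi_\mu(Z/\sqrt n)$ with $Z$ standard normal, and the error bound does not depend on $\mu$.

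This argument rests on the quantile transformation, which is not available for (1.1). We prove that its conclusion nevertheless extends. The optimality conditions for (1.1) single out a random vertex of $M_D$ that solves the second-stage dual problem. Let $\bar p$ be its distribution, let $\Sigma(\bar p)$ be its covariance matrix, and let $Z\sim N(0,\Sigma(\bar p))$. Precise definitions are given in section 2. The main estimate is

$$\sup_{B\text{ box}}\big|\Pr(\psi_n\cap B\ne\emptyset)-\Pr(\psi_\mu(Z/\sqrt n)\cap B\ne\emptyset)\big|\le \frac K{\sqrt n}.\tag{1.3}$$

It holds whenever $\Sigma(\bar p)\succeq\delta I$, with $K$ depending only on $\delta>0$ and the deterministic data. If $g$ is linear and $c$ avoids finitely many hyperplanes, it holds with one constant for *all* $\mu$ satisfying (A3) (Theorem 5.1). In these cases, limit theorems for $\psi_n$ at any rate reduce to the behavior of $\psi_\mu$ under linear perturbations (Corollary 5.2).

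For linear $g$ we also obtain a bound in total variation, provided that $M_D$ has interior points, all $\bar p_i$ are at least $\delta$, and ties are broken lexicographically (Theorem 5.3). A pathwise linearization with remainder $(\log n/n)^{3/4}$ needs nothing beyond (A1)–(A4) (Theorem 2.3).

The closest quantitative results we know are either one-dimensional or require smoothness. For dimension one, see [17], and see [7] for irregular limit laws. Portnoy [16] obtains a nearly root-$n$ approximation for regression quantiles with smooth densities. Chen, Fu, Tu, and Zhang [4] prove expansions with remainder $n^{-3/4}$, up to logarithms, for two-stage linear programs. They allow more general random data than we do, but assume bounded densities, an interior solution, and a Lipschitz continuous positive definite Hessian. Limit laws for linear programs with estimated right-hand side appear in [12]. For the assignment problem, Xu [21] expresses the mean empirical optimal value exactly through a randomly perturbed population problem.

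Our proofs use three ingredients. The first is a pair of sensitivity estimates whose constants do not depend on the measure (section 2). Their proof adapts finiteness and conformal decomposition arguments from linear programming [5], [8]. The second is a local limit estimate, obtained by Fourier inversion and Cramér's change of measure (section 3). The third is a lower bound for the density of an empirical solution, obtained by summing over optimal bases (section 4). This device goes back to Koenker and Bassett [13], and a related change of variables is used in [15]. The Cauchy–Binet formula matches the sum, term by term, with the Jacobian of the perturbed true problem. The curvature of $Q_\mu$ therefore never has to be estimated.

Throughout, $K$ denotes constants that may change from line to line. They depend on the deterministic data and on the parameters indicated, but not otherwise on the distribution, and never on $n$. For random vectors we write $d_{TV}(X,X')=\sup_B|\Pr(X\in B)-\Pr(X'\in B)|$, the supremum being over Borel sets. A box is a product of closed, possibly unbounded intervals.

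## 2. Basic sensitivity properties

We use the decomposition from [6, Proposition 2.1]. Put

$$f(y)=\inf\{g(x):x\in C,\ Ax=y\},\qquad \sigma(y)=\operatorname{argmin}\{g(x):x\in C,\ Ax=y\}.$$

By (A4), $f$ is closed, proper, and convex, $\sigma$ has nonempty values on $\operatorname{dom}f=A(C)$, and there is $r_0>0$ such that

$$f(y)+\max_i\langle-d_i,y\rangle-2r_0\|y\|\quad\text{is bounded below.}\tag{2.1}$$

The graph of $\sigma$ is a finite union of convex polyhedra [6, Proposition 2.2]. If $g$ is linear, $f$ is polyhedral.

To allow changes of variables, we work in a slightly more general model. Let $d_1,\dots,d_N\in\mathbb R^s$ be any points, not necessarily distinct, and let $f$ be a value function with the properties just listed. Every proper polyhedral convex function satisfying (2.1) is admissible, since one may take its epigraph for $C$. For an integrable random vector $\xi\in\mathbb R^N$ with law $P$, put

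$$Q_P(y)=\mathbb E\max_i(\xi_i-\langle d_i,y\rangle),\qquad Y_P(z)=\operatorname{argmin}\{f+Q_P-\langle z,\cdot\rangle\}.$$

By (2.1), $Y_P(z)$ is nonempty and compact for $\|z\|\le r_0$. Problem (1.1) corresponds to $\xi_i=\langle d_i,\omega\rangle$, and then $\psi_\mu(z)=\sigma(Y_P(z))$.

For $p$ in the unit simplex $\Delta\subset\mathbb R^N$ write

$$Dp=\sum_ip_id_i,\qquad \Sigma(p)=\sum_ip_i(d_i-Dp)(d_i-Dp)^T.$$

Let $J_y(\xi)$ be the set of indices that maximize $\xi_i-\langle d_i,y\rangle$. A *label at $y$* is a random index $\iota\in J_y(\xi)$, which may use additional randomization. Comparison of directional derivatives gives

$$\partial Q_P(y)=-\sum_J\Pr(J_y(\xi)=J)\operatorname{conv}\{d_i:i\in J\}.$$

Hence $y\in Y_P(z)$ if and only if some label at $y$ has a distribution $p$ with

$$z+Dp\in\partial f(y).\tag{2.2}$$

Such a label is called *optimal at $(y,z)$*.

**Lemma 2.1.** *There is a finite set $\mathcal A\subset\mathbb R^m$, independent of $P$, with the following property. Let $\iota$ be optimal at $(y,z)$, and let $y'\in Y_P(z')$, $x\in\sigma(y)$, $x'\in\sigma(y')$. Then there are an optimal label $\iota'$ at $(y',z')$ and finitely many $t_l>0$, $a_l\in\mathcal A$ such that*

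$$A^T(z-z')=\sum_lt_la_l,\qquad \langle a_l,x-x'\rangle\ge0,\qquad 0\notin\operatorname{conv}\{a_l\},\qquad \Pr(\iota\ne\iota')\le\sum_lt_l.$$

*Proof.* Write $C=\{x:\langle b_r,x\rangle\le\beta_r\text{ for all }r\}$ and $H=\sum_kh_kh_k^T$. Let $\mathcal A$ consist of the vectors $\pm h_k$, $\pm b_r$, and $A^T(d_j-d_i)$. Condition (2.2) says that $x$ minimizes $g-\langle z+Dp,A\,\cdot\rangle$ on $C$. Equivalently,

$$Hx+c+\sum_r\lambda_rb_r=A^T(z+Dp)\tag{2.3}$$

with multipliers $\lambda_r\ge0$ that vanish for inactive constraints. Choose any optimal label $\iota'$ at $(y',z')$ and corresponding multipliers $\lambda'$. With $v=x-x'$, subtraction gives

$$A^T(z-z')=\sum_k\langle h_k,v\rangle h_k+\sum_r(\lambda_r-\lambda_r')b_r+\sum_{i\ne j}\Pr(\iota=i,\iota'=j)\,A^T(d_j-d_i).$$

Omit the terms with zero coefficient and write the others as $t_la_l$, where $t_l$ is the absolute value of the coefficient.

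We have $\langle a_l,v\rangle>0$ in the first sum. In the second sum $\langle a_l,v\rangle\ge0$, because the constraint is active at the point with the larger multiplier. For the third sum, add the two inequalities

$$\xi_i-\langle d_i,y\rangle\ge\xi_j-\langle d_j,y\rangle,\qquad \xi_j-\langle d_j,y'\rangle\ge\xi_i-\langle d_i,y'\rangle,$$

which hold on $\{\iota=i,\iota'=j\}$. This gives $\langle d_j-d_i,Av\rangle\ge0$. In the case of equality, $i\in J_{y'}(\xi)$ on that event.

It remains to arrange that $0\notin\operatorname{conv}\{a_l\}$. Suppose that $\sum_l\theta_la_l=0$ with $\theta\ge0$, $\theta\ne0$. Scale $\theta$ so that $\theta_l\le t_l$ for all $l$, with equality for some $l$. If $\theta_l>0$, then $\langle a_l,v\rangle=0$, so the term belongs to the second or third sum.

For a term of the second sum, the constraint is active at both points, and we move $\lambda_r'$ toward $\lambda_r$ by $\theta_l$. For a term of the third sum, we reset $\iota'$ to $i$ with conditional probability $\theta_l/t_l$ on $\{\iota=i,\iota'=j\}$. The result is again a label at $y'$. Since $\sum_l\theta_la_l=0$, equation (2.3) for $x'$ is preserved. Each $t_l$ has been replaced by $t_l-\theta_l$, so at least one term disappears. After finitely many repetitions all assertions hold. ∎

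**Proposition 2.2.** *The following statements hold with constants independent of $P$.*

(a) *There is $L>0$ such that, if $\iota$ is optimal at $(y,z)$ and $y'\in Y_P(z')$, then some optimal label $\iota'$ at $(y',z')$ satisfies $\Pr(\iota\ne\iota')\le L\|z-z'\|$.*

(b) *For each $u\in\mathbb R^s$ there is $\kappa(u)>0$ such that $\langle u,y\rangle\ge\langle u,y'\rangle$ whenever $y\in Y_P(z)$, $y'\in Y_P(z')$, and $\|z-z'-tu\|\le\kappa(u)t$ for some $t>0$.*

*Proof.* (a) Only finitely many polytopes $\operatorname{conv}\{a_l\}$ occur in Lemma 2.1. Their distances from the origin are at least some $\rho>0$. Thus $\rho\sum_lt_l\le\|A\|\,\|z-z'\|$.

(b) Only finitely many cones $\{w:\langle a_l,w\rangle\ge0\text{ for all }l\}$ occur. Fix a finite generating set for each. Choose $\kappa(u)>0$ so that every generator $w$ with $\langle u,Aw\rangle<0$ satisfies $\langle u,Aw\rangle<-\kappa(u)\|Aw\|$.

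Consider the cone belonging to the given points. Each of its generators satisfies $\langle z-z',Aw\rangle=\sum_lt_l\langle a_l,w\rangle\ge0$. Hence $\langle u,Aw\rangle\ge-\kappa(u)\|Aw\|$, and therefore $\langle u,Aw\rangle\ge0$. Since $x-x'$ lies in the cone, $\langle u,y-y'\rangle\ge0$. ∎

Thus the second-stage dual solution is Lipschitz stable in probability, even where the primal solution jumps.

From now on we fix $\bar y\in Y_P(0)$ and an optimal label $\iota$ at $(\bar y,0)$. Its distribution $\bar p$ is called a vector of *optimal weights*. All results hold for every such choice. If $\mu$ in (1.1) has a density, $\bar p_i$ is just the probability that $d_i$ solves the second-stage dual problem at $\bar y$.

Let $(\xi^k,\iota^k)$, $k=1,\dots,n$, be independent copies of $(\xi,\iota)$. Let $Q_n$ and $Y_n$ denote $Q_P$ and $Y_P$ for the empirical measure of the $\xi^k$. Put

$$\zeta_n=\frac1n\sum_kd_{\iota^k}-D\bar p,\qquad Z_n=Z/\sqrt n,\qquad Z\sim N(0,\Sigma(\bar p)).$$

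Then $\mathbb E\|\zeta_n\|^2=\mathbb E\|Z_n\|^2\le K/n$. If $\{1,\dots,n\}$ carries the uniform distribution, (2.2) shows that

$$k\mapsto\iota^k\ \text{ is an optimal label at }(\bar y,-\zeta_n)\text{ for the empirical measure.}\tag{2.4}$$

A first consequence is a representation of Bahadur type [1].

**Theorem 2.3.** *Assume* (A1), (A2), *and* (A4). *There is $K$ such that, for every $\mu$ satisfying* (A3) *and every $n\ge2$, with probability at least $1-n^{-2}$,*

$$\psi_n\subseteq\bigcup\big\{\psi_\mu(z):\|z-\zeta_n\|\le K(\log n/n)^{3/4}\big\}.$$

*Proof.* Put $\varepsilon_n=\log n/n$. In this proof $P$ and $P_n$ denote the true and empirical laws of the pair $(\xi,\iota)$. The sets $E_{iJ}(y)=\{\iota=i,\ J_y(\xi)=J\}$ are Boolean combinations of a bounded number of halfspaces. Their Vapnik–Chervonenkis dimension is therefore bounded in terms of $N$. The relative deviation inequalities [2, Theorem 5.1] and Hoeffding's inequality give, with probability at least $1-n^{-2}$,

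$$|P_n(E)-P(E)|\le K\big(\sqrt{\varepsilon_nP_n(E)}+\varepsilon_n\big)\ \text{ for all these sets},\qquad \|\zeta_n\|\le K\sqrt{\varepsilon_n}.$$

Let $y\in Y_n(0)$. By (2.4) and Proposition 2.2(a), the empirical problem has an optimal label $\hat\iota$ at $(y,0)$ that differs from $\iota$ with empirical probability at most $L\|\zeta_n\|$. Let $\hat p$ be its distribution and $\theta_{iJ}$ its conditional distribution on $E_{iJ}=E_{iJ}(y)$. If $P_n(E_{iJ})=0$, let $\theta_{iJ}$ be any distribution on $J$. With $t_{iJ}=1-\theta_{iJ}(i)$ we have $t_{iJ}P_n(E_{iJ})\le L\|\zeta_n\|$.

Define a label at $y$ for the true measure by drawing from $\theta_{iJ}$ on $E_{iJ}$. Let $p$ be its distribution and put $z=D\hat p-Dp$. Then $z+Dp=D\hat p\in\partial f(y)$, so $y\in Y_P(z)$. Moreover,

$$z-\zeta_n=\sum_{i,J}\big(P_n(E_{iJ})-P(E_{iJ})\big)\sum_j\theta_{iJ}(j)(d_j-d_i).$$

The inner sum has norm at most $Kt_{iJ}$. Since $t_{iJ}\le1$, we obtain

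$$\|z-\zeta_n\|\le K\big(\sqrt{\varepsilon_n\|\zeta_n\|}+\varepsilon_n\big)\le K\varepsilon_n^{3/4}.$$

Applying $\sigma$ completes the proof. ∎

The exponent $3/4$ cannot be improved even for sample quantiles [10]. Relative to $\zeta_n$ the remainder is thus of order $n^{-1/4}$, which is too large to yield (1.3). We shall compare densities instead.

## 3. A local limit estimate

In this section $d_1,\dots,d_{s+1}$ are affinely independent. Let $S_\nu(p)$ be a sum of $\nu$ independent vectors, each equal to $d_i$ with probability $p_i$. Independently of this sum, let

$$V=\sum_{l=1}^sV_l\,(d_l-d_{s+1}),\tag{3.1}$$

where the $V_l$ are independent with density $\max\{1-|v|,0\}$. Denote the continuous density of $S_\nu(p)+V$ by $\rho_{\nu,p}$ and the density of $Z_n$ by $\gamma_n$.

**Lemma 3.1.** *For $\alpha,M>0$ there are $K_0$, $n_0$, and $r\in(0,r_0]$ with the following property. Suppose that $\bar p_1,\dots,\bar p_{s+1}\ge\alpha$ and $n\ge n_0$, and put*

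$$h_n(z)=\gamma_n(z)\exp\big(-K_0(n^{-1/2}+n\|z\|^3)\big)\,\mathbf 1\{\|z\|\le r\}.$$

*Then $\int(\gamma_n-h_n)\le Kn^{-1/2}$, and $\rho_{\nu,p}(x)\ge n^{-s}h_n(z)$ whenever*

$$n-s\le\nu\le n,\qquad \|p-\bar p\|\le M(\|z\|+1/n),\qquad \|x-n(z+Dp)\|\le M.$$

*Proof.* The integral is at most $K_0n^{-1/2}(1+\mathbb E\|Z\|^3)$.

For the second assertion, we first show that every $p'\in\Delta$ with $p_1',\dots,p_{s+1}'\ge\alpha/2$ satisfies

$$\sup_x\big|\rho_{\nu,p'}(x)-\phi_{\nu\Sigma(p')}(x-\nu Dp')\big|\le K\nu^{-(s+1)/2},\tag{3.2}$$

where $\phi_\Sigma$ is the density of $N(0,\Sigma)$. The matrices $\Sigma(p')$ are uniformly positive definite. After an affine change of coordinates, $d_1,\dots,d_s$ are the unit vectors and $d_{s+1}=0$. The characteristic function $\chi$ of one centered summand satisfies

$$1-|\chi(t)|^2=\sum_{i,j}p_i'p_j'\big(1-\cos\langle t,d_i-d_j\rangle\big)\ge\frac{\alpha^2}2\sum_{l=1}^s(1-\cos t_l).$$

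Hence $|\chi(2\pi k+\tau)|\le e^{-\kappa\|\tau\|^2}$ for $k\in\mathbb Z^s$ and $\tau\in[-\pi,\pi]^s$, with a constant $\kappa>0$.

The characteristic function of $V$ is $\chi_V(t)=\prod_l(2\sin(t_l/2)/t_l)^2$. For $k\ne0$,

$$\chi_V(2\pi k+\tau)\le K\|\tau\|^2\prod_l(1+k_l^2)^{-1}.$$

The cubes with $k\ne0$ therefore contribute $O(\nu^{-s/2-1})$ to the Fourier inversion integral. On the central cube, after decreasing $\kappa$ if necessary, Taylor's formula gives

$$\big|\chi(t)^\nu\chi_V(t)-e^{-\nu\langle\Sigma(p')t,t\rangle/2}\big|\le K(\nu\|t\|^3+\|t\|^2)\,e^{-\kappa(\nu-1)\|t\|^2}.$$

The right-hand side has integral $O(\nu^{-(s+1)/2})$, and the Gaussian integral outside this cube is exponentially small. This proves (3.2).

Now let $\|z\|\le r$, with $r$ small and $n_0$ large. Put $\Lambda(\theta)=\log\sum_ip_ie^{\langle\theta,d_i-Dp\rangle}$. Its Hessian at zero is the uniformly positive definite matrix $\Sigma(p)$, and its third derivatives are uniformly bounded. So there is $\theta$ with $\nabla\Lambda(\theta)=z$ and $\|\theta\|\le K\|z\|$. Using $\|p-\bar p\|\le M(\|z\|+1/n)$, we get

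$$0\le I:=\langle\theta,z\rangle-\Lambda(\theta)\le\tfrac12\langle\Sigma(\bar p)^{-1}z,z\rangle+K\|z\|^2(\|z\|+1/n).$$

The weights $p_i'=p_ie^{\langle\theta,d_i-Dp\rangle-\Lambda(\theta)}$ satisfy $Dp'=Dp+z$ and $\|p'-\bar p\|\le K(\|z\|+1/n)$. Thus (3.2) applies to them. As $x-\nu Dp'$ is bounded,

$$\rho_{\nu,p'}(x)\ge(2\pi n)^{-s/2}\det\Sigma(\bar p)^{-1/2}\,e^{-K(n^{-1/2}+\|z\|)}.$$

For each value $x'$ of the sum,

$$\Pr(S_\nu(p)=x')=\Pr(S_\nu(p')=x')\,e^{-\nu I-\langle\theta,\,x'-\nu Dp'\rangle}.$$

Only values $x'$ at bounded distance from $x$ contribute to the densities at $x$. Hence $\rho_{\nu,p}(x)\ge\rho_{\nu,p'}(x)e^{-nI-K\|z\|}$. Combining these estimates with $\|z\|\le n^{-1/2}+n\|z\|^3$ proves the lemma. ∎

## 4. Densities of empirical solutions

Throughout this section $\Sigma(\bar p)\succeq\delta I$ for some $\delta>0$. If the points $d_i$ with $\bar p_i\ge\alpha$ lay in a hyperplane, the variance normal to it would be at most $N\alpha\max_{i,j}\|d_i-d_j\|^2$. Hence there is $\alpha>0$, determined by $\delta$ and the data, such that after renumbering $d_1,\dots,d_{s+1}$ are affinely independent and have weights at least $\alpha$. There are finitely many numberings, so constants can be chosen uniformly over them.

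Write $y(z)$ for the element of $Y_P(z)$ if it is unique and $\|z\|\le r_0$, and put $y(z)=0$ otherwise. Define $y_n(z)$ from $Y_n(z)$ in the same way. In both problems uniqueness holds for almost every $z$ in this ball, because finite convex functions are differentiable almost everywhere.

Suppose that $P'$ is a convolution with a nondegenerate normal law on $\mathbb R^N$. Then labels are almost surely unique, and their distribution $p(y)$ is a smooth function of $y$. For a pair $e=\{i,j\}$ with $i<j$, put $a_e=d_j-d_i$. Let $w_e(y)>0$ be the integral of the density of $P'$ over $\{\xi:J_y(\xi)=e\}$, taken with respect to all coordinates except $\xi_j$. Differentiating

$$p_i(y)=P'\big(\xi_j<\xi_i+\langle d_j-d_i,y\rangle\text{ for all }j\ne i\big)$$

gives $\nabla p_i=\sum_{j\ne i}w_{\{i,j\}}(d_j-d_i)$. Therefore

$$\nabla Q_{P'}(y)=-Dp(y),\qquad \nabla^2Q_{P'}(y)=\sum_ew_e(y)\,a_ea_e^T\succ0.\tag{4.1}$$

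For fixed $n$, call $(P',f')$ a *regular pair* if $P'$ is such a convolution with finite first moment, $f'$ is proper polyhedral convex, and for each $\|z\|\le r_0$ the function $f'+Q_{P'}-\langle z,\cdot\rangle$ has a minimizer $y$ satisfying

$$\|p(y)-\bar p\|\le2L\|z\|+1/n.\tag{4.2}$$

Here $L$, $r_0$, and $\bar p$ are those of the original problem.

**Lemma 4.1.** *For fixed $n$ and small $\varepsilon>0$ there are regular pairs $(P_\varepsilon,f_\varepsilon)$, with $f_\varepsilon=f$ if $f$ is polyhedral, and samples from $P_\varepsilon$ coupled to the given sample, such that the following holds. If $Y_P(z)$ or $Y_n(z)$ is a singleton, then the corresponding solutions for the regular pairs converge to its element as $\varepsilon\to0$.*

*Proof.* We use two facts from [18, 7.4, 7.32, 7.33]. An increasing sequence of closed functions epi-converges to its supremum. If closed proper convex functions epi-converge to a proper function with a unique minimizer, then their minimizers eventually exist and converge to it.

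Let $P_\varepsilon$ be the law of $\xi+\varepsilon e_\iota+\varepsilon^2\Gamma$, where $e_i$ is the $i$th unit vector and $\Gamma$ is an independent standard normal vector. Perturb each observation in the same way.

The label at $\bar y$ remains $\iota$ with probability tending to one. Hence $p(\bar y)\to\bar p$, and $\bar y\in Y_{P_\varepsilon}(z_\varepsilon)$ for $z_\varepsilon=D\bar p-Dp(\bar y)\to0$. Proposition 2.2(a) gives $\|p(y)-p(\bar y)\|\le2L\|z-z_\varepsilon\|$ for $y\in Y_{P_\varepsilon}(z)$. For small $\varepsilon$ this yields (4.2) with $1/(2n)$ in place of $1/n$.

If $f$ is not polyhedral, choose polyhedral convex functions $f_k\uparrow f$. Fix $\varepsilon$ and apply the quoted facts along convergent sequences $z_k$. They show that the minimizers of $f_k+Q_{P_\varepsilon}-\langle z,\cdot\rangle$ exist for large $k$ and converge uniformly on $\|z\|\le r_0$. So $(P_\varepsilon,f_k)$ is regular for $k\ge k(\varepsilon)$. Take $f_\varepsilon=f_{k(\varepsilon)}$ with $k(\varepsilon)\to\infty$.

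As $\varepsilon\to0$, the true and empirical recourse functions converge uniformly. The objective functions thus epi-converge, and the assertion follows. ∎

Total variation distance is lower semicontinuous under weak convergence. Lemma 4.1 will therefore transfer bounds from regular pairs to arbitrary distributions.

Now let $(P,f)$ denote a regular pair. The domain of $f$ splits into finitely many relatively open convex *cells* $R$, on each of which $\partial f$ is a constant polyhedron $G$. If $T$ is the subspace parallel to $R$, then $T^\perp$ is the subspace parallel to $G$. Integrals over $R$ and $G$ refer to Lebesgue measure on their affine hulls, which is counting measure in dimension zero.

Put $j=\dim T$. A *basis* for $R$ is a set $E$ of $j$ pairs such that the orthogonal projections of the $a_e$, $e\in E$, onto $T$ are linearly independent. Let $\operatorname{vol}_E$ be the volume of the parallelepiped spanned by these projections, and put

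$$w_E=\prod_{e\in E}w_e,\qquad \Pi_E=\sum_{\{i,i'\}\in E}[d_i,d_{i'}].$$

For $j=0$ this means $E=\emptyset$, $\operatorname{vol}_E=w_E=1$, and $\Pi_E=\{0\}$.

Every nonempty subdifferential of $f+Q_n$ has the form $G-\frac1n\sum_k\operatorname{conv}\{d_i:i\in J_k\}$. These polyhedra belong to a finite family $\mathcal F_n$ that does not depend on the sample or on $P$. Call $\eta$ *generic* if $\|\eta\|<r_0$ and $\eta$ lies on the boundary in $\mathbb R^s$ of no member of $\mathcal F_n$. A generic $\eta$ is interior to the subdifferential at any point of $Y_n(\eta)$. Hence $Y_n(\eta)$ is a singleton for every sample.

**Lemma 4.2.** *Let $(P,f)$ be regular and $n>s$. Let $\eta$ be independent of the sample and almost surely generic. Let $0\le h\le\gamma_n$ vanish for $\|z\|>r_0$. Suppose that for each cell $R$ there is a Borel set $G^-\subseteq G$ such that*

$$\Pr\big(S_{n-j}(p(y))\in n(G-\eta)-\Pi_E\big)\ge\frac{\operatorname{vol}_E}{n^j}\int_{G^-}h(v-Dp(y))\,dv\tag{4.3}$$

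*for all $y\in R$ and all bases $E$, the sum being independent of $\eta$. Put $\mathcal N=\bigcup_R\{v-Dp(y):y\in R,\ v\in G\setminus G^-\}$. Then*

$$d_{TV}\big(y_n(\eta),y(Z_n)\big)\le\frac{s^2}n+\int(\gamma_n-h)+\Pr(Z_n\in\mathcal N).$$

*Proof.* Fix $R$, $E$, and an injection $k:E\to\{1,\dots,n\}$. Consider the event that $y=y_n(\eta)$ lies in $R$, that $J_y(\xi^{k(e)})=e$ for all $e\in E$, and that $J_y$ is a singleton for every other observation. Different triples $(R,E,k)$ give disjoint events.

The equations $\xi^{k(e)}_{i'}-\xi^{k(e)}_i=\langle a_e,y\rangle$, for $e=\{i<i'\}\in E$, determine exactly one $y\in\operatorname{aff}R$. Replace these $j$ differences by $y$ as integration variables. The Jacobian is $\operatorname{vol}_E$, and integration over the remaining coordinates of these $j$ observations gives $w_E(y)$.

The other $n-j$ observations have independent labels at $y$ with distribution $p(y)$. The optimality condition $\eta\in\partial(f+Q_n)(y)$ says that the sum of their vectors $d_i$ lies in $n(G-\eta)-\Pi_E$. There are at least $(1-s^2/n)n^j$ injections. By (4.3), for every Borel set $B$,

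$$\Pr(y_n(\eta)\in B)\ge\Big(1-\frac{s^2}n\Big)\sum_R\int_{R\cap B}\sum_E\operatorname{vol}_E^2\,w_E(y)\int_{G^-}h(v-Dp(y))\,dv\,dy.\tag{4.4}$$

Next consider the map $(y,v)\mapsto z=v-Dp(y)$ on $R\times G$. By (2.2), its image consists of those $z$ for which the true solution lies in $R$, and that solution is $y$. By strict convexity, the map is injective and different cells have disjoint images. Its derivative is block triangular with respect to $T\oplus T^\perp$. The diagonal blocks are the compression of $\nabla^2Q_P(y)$ to $T$ and the identity. By (4.1) and the Cauchy–Binet formula, its Jacobian is $\sum_E\operatorname{vol}_E^2w_E(y)$.

Thus (4.4) becomes

$$\Pr(y_n(\eta)\in B)\ge\Big(1-\frac{s^2}n\Big)\int_{\{z\notin\mathcal N:\ y(z)\in B\}}h(z)\,dz.$$

The right-hand side is at least $\Pr(y(Z_n)\in B)$ minus the asserted bound. Applying this also to the complement of $B$ finishes the proof. ∎

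We return to an arbitrary distribution and an arbitrary admissible $f$. A random perturbation of order $1/n$ suffices to verify (4.3).

**Proposition 4.3.** *Let $\Sigma(\bar p)\succeq\delta I$, let $V$ from* (3.1) *be independent of the sample, and let $b\in\mathbb R^s$. There is $K$, depending only on $\delta$, $b$, and the data, such that*

$$d_{TV}\big(y_n((V+b)/n),\,y(Z_n)\big)\le Kn^{-1/2}.$$

*Proof.* We may assume that $n$ is large. Consider first a regular pair. The vector $\eta=(V+b)/n$ is almost surely generic. The left-hand side of (4.3) is the integral of $\rho_{n-j,p(y)}$ over $nG-\Pi_E-b$. This set is parametrized injectively by $G\times[0,1]^j$, with Jacobian $n^{s-j}\operatorname{vol}_E$.

A point with parameter $v\in G$ has bounded distance from $nv=n(z+Dp(y))$, where $z=v-Dp(y)$. Since $y$ solves the problem with perturbation $z$, (4.2) applies if $\|z\|\le r_0$. Lemma 3.1 therefore gives (4.3) with $h=h_n$ and $G^-=G$. Its parameter $M$ depends only on $L$, $b$, and the $d_i$.

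Lemma 4.2, with $\mathcal N=\emptyset$, now proves the bound with one constant for all regular pairs. For the original problem, the solutions at $\eta$ and at $Z_n$ are almost surely unique when these vectors lie in the ball of radius $r_0$. Lemma 4.1 and lower semicontinuity of $d_{TV}$ complete the proof. ∎

## 5. Gaussian approximation of solution sets

We now remove the auxiliary perturbation by means of Proposition 2.2(b).

First we describe the exceptional linear costs. For each face $\Phi$ of $C$ and each nonempty $I\subseteq\{1,\dots,N\}$, consider the vectors $v$ parallel to $\Phi$ for which $\langle d_i,Av\rangle$ is the same for all $i\in I$. If there is such a vector $v\ne0$, fix one and form the hyperplane

$$\{c\in\mathbb R^m:\langle c,v\rangle=\langle d_i,Av\rangle\},\qquad i\in I.$$

Let $\mathcal H$ be the union of these finitely many hyperplanes. It depends only on $A$, $C$, $W$, and $q$.

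**Theorem 5.1.** *Assume* (A1)–(A4). *Let $\bar p$ be a vector of optimal weights, let $Z\sim N(0,\Sigma(\bar p))$, and let $\ell\in\mathbb N$. Suppose that one of the following holds:*

(a) *$\Sigma(\bar p)\succeq\delta I$ with $\delta>0$;*

(b) *$g=\langle c,\cdot\rangle$ with $c\notin\mathcal H$.*

*Then, for all $n$ and every union $B$ of at most $\ell$ boxes in $\mathbb R^m$,*

$$\big|\Pr(\psi_n\cap B\ne\emptyset)-\Pr(\psi_\mu(Z/\sqrt n)\cap B\ne\emptyset)\big|\le Kn^{-1/2}.\tag{5.1}$$

*The constant depends only on $g,C,A,W,q,\ell$ and, in case* (a), *on $\delta$.*

*Proof.* Put $U=\{y:\sigma(y)\cap B\ne\emptyset\}$. Then (5.1) reads

$$\big|\Pr(Y_n(0)\cap U\ne\emptyset)-\Pr(Y_P(Z_n)\cap U\ne\emptyset)\big|\le Kn^{-1/2}.\tag{5.2}$$

Apply Fourier–Motzkin elimination to the polyhedra that form the graph of $\sigma$. It shows that $U$ is a Boolean combination of a bounded number of closed halfspaces, whose normals belong to a finite set independent of $B$. We prove (5.2) for all sets of this kind. We may assume that $n$ is large.

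*Case* (a). The argument is valid in the general model of section 2. Let $\{y:\langle u,y\rangle\le\tau\}$ be one of the halfspaces. Choose a constant $t>0$ such that $\|V\|\le\kappa(u)t$ for all values of $V$, and put

$$y^0=y_n(V/n),\qquad y^\pm=y_n((V\pm tu)/n).$$

Proposition 2.2(b), applied to the empirical measure, gives almost surely

$$\langle u,y^-\rangle\le\langle u,y\rangle\le\langle u,y^+\rangle\qquad\text{for all }y\in Y_n(0)\cup\{y^0\}.$$

So $Y_n(0)\cup\{y^0\}$ can meet both the halfspace and its complement only if $\langle u,y^-\rangle\le\tau<\langle u,y^+\rangle$. This event has probability

$$\Pr(\langle u,y^-\rangle\le\tau)-\Pr(\langle u,y^+\rangle\le\tau)\le Kn^{-1/2},$$

because Proposition 4.3 compares both $y^-$ and $y^+$ with the same vector $y(Z_n)$.

Take the union of these events over the halfspaces. Outside an event of probability $Kn^{-1/2}$, the set $Y_n(0)$ meets $U$ if and only if $y^0\in U$. Apply Proposition 4.3 to $y^0$. Since $Y_P(Z_n)=\{y(Z_n)\}$ outside an event of probability $K/n$, we obtain (5.2).

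*Case* (b). By compactness of $\Delta$, it suffices to find, for each $p^\circ\in\Delta$, one constant that works whenever $\bar p$ lies in some neighborhood of $p^\circ$. Put $R^\circ=\partial f^*(Dp^\circ)$, where $f^*$ is the conjugate of $f$. Since $f^*$ is polyhedral, there is $\varepsilon>0$ such that

$$\partial f^*(v)\subseteq R^\circ\qquad\text{for }\|v-Dp^\circ\|\le2\varepsilon.$$

We use the neighborhood defined by $\|D\bar p-Dp^\circ\|\le\varepsilon$ and $\bar p\ge p^\circ/2$. By (2.2), $\bar y\in R^\circ$. In particular, there is nothing to prove if $R^\circ$ is empty.

By Proposition 2.2(a), each $y\in Y_P(z)$ lies in $\partial f^*(z+Dp)$ for some $p$ with $\|Dp-D\bar p\|\le K\|z\|$. By the same proposition and (2.4), each $y\in Y_n(0)$ lies in $\partial f^*(D\hat p)$ for some $\hat p$ with $\|D\hat p-D\bar p\|\le K\|\zeta_n\|$. By Chebyshev's inequality, $Y_P(Z_n)$ and $Y_n(0)$ are nonempty subsets of $R^\circ$ outside events of probability $K/n$. Outside these events they do not change if the problem is restricted to $\operatorname{aff}R^\circ$. If $R^\circ$ is a point, we are done.

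Otherwise parametrize $\operatorname{aff}R^\circ$ by $u\mapsto y^\circ+Ou$, where $O$ has orthonormal columns and $y^\circ$ and $O$ depend only on $p^\circ$. The restricted problem is an instance of the general model, with points $O^Td_i$, variables $\xi_i-\langle d_i,y^\circ\rangle$, and the polyhedral function $f(y^\circ+O\,\cdot)$. The weights $\bar p$ remain optimal, and the Gaussian vector is $O^TZ$. Since $\bar p\ge p^\circ/2$, its covariance satisfies

$$O^T\Sigma(\bar p)O\succeq\tfrac12O^T\Sigma(p^\circ)O.$$

We claim that the last matrix is nonsingular. We have $R^\circ=A\Phi$, where $\Phi$ is the face of $C$ on which $\langle c-A^TDp^\circ,\cdot\rangle$ is minimal. Let $I$ be the support of $p^\circ$. If the matrix were singular, some $v\ne0$ parallel to $\Phi$ would make $\langle d_i,Av\rangle$ constant on $I$. The vector $v$ fixed for $(\Phi,I)$ in the definition of $\mathcal H$ would then satisfy

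$$\langle c,v\rangle=\langle Dp^\circ,Av\rangle=\langle d_i,Av\rangle\qquad(i\in I),$$

contrary to $c\notin\mathcal H$.

The preimage of $U$ under the parametrization is again a Boolean combination of the required kind. Case (a), applied to the restricted problem, completes the proof. ∎

The class of boxes is invariant under translations and rescalings of the coordinates. Theorem 5.1 therefore transfers limit theorems at every rate. Convergence in distribution below refers to the Painlevé–Kuratowski topology on the closed subsets of $\mathbb R^m$, the empty set included.

**Corollary 5.2.** *Fix $\mu$, and let the assumptions of Theorem* 5.1 *hold. Let $x_n\in\mathbb R^m$, and let $T_n$ be positive definite diagonal matrices. Then $T_n(\psi_n-x_n)$ converges in distribution if and only if $T_n(\psi_\mu(Z/\sqrt n)-x_n)$ does, and the limits agree.*

*In particular, let $\bar x\in\psi_\mu(0)$ and $\beta\ge0$. If the set limit*

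$$\Psi(z)=\lim_{t\to0+}t^{-\beta}(\psi_\mu(tz)-\bar x)$$

*exists for almost every value $z$ of $Z$, then $n^{\beta/2}(\psi_n-\bar x)$ converges in distribution to $\Psi(Z)$.*

*Proof.* The space of closed sets is compact and metrizable, and a law on it is determined by its hitting probabilities for compact sets. Under weak convergence, the hitting probability of a compact set converges if the limit law hits that set and its interior with equal probability [14, Chapter 1].

Take a subsequence along which both laws converge. By Theorem 5.1, the two limits have the same hitting probability for each finite union of compact boxes that has this continuity property for both. Enlarging the boxes of any finite union by $t>0$ produces such a set for all but countably many $t$. Every compact set can be approximated from outside in this way, so the limits coincide. This proves the first assertion. The second follows from almost sure convergence with $t=n^{-1/2}$. ∎

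If $Q_\mu$ is strongly convex near $\bar y$ and twice continuously differentiable at $\bar y$, then [6, Theorem 4.2] supplies $\Psi$ for $\beta=1$ as the solution set of a quadratic program. Under (a) or (b), the set-valued limit theorem of [6, Remark 4.11] thus holds for the empirical measure itself. Only Gateaux derivatives in linear directions are needed, whereas set-valued delta theorems such as [9] use semiderivatives.

For linear costs and positive weights, boxes can be replaced by arbitrary Borel sets. Let $\hat y_n$ be the lexicographically smallest point of $A\psi_n$. Let $\hat y(z)$ be that of $A\psi_\mu(z)$, with $\hat y(z)=0$ if there is none.

**Theorem 5.3.** *Assume* (A1)–(A4). *Let $g$ be linear, let $\operatorname{int}M_D\ne\emptyset$, and suppose that the optimal weights satisfy $\bar p_i\ge\delta>0$ for all $i$. Then, for all $n$,*

$$d_{TV}\big(\hat y_n,\hat y(Z/\sqrt n)\big)\le Kn^{-1/2},$$

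*where $K$ depends only on $g,C,A,W,q$, and $\delta$.*

*Proof. Step 1: reduction to a lattice.* Let $F$ be the matrix with rows $(d_i-d_N)^T$, $i<N$. It is injective because $M_D$ has interior points. Substitute $u=Fy$, and replace $f$ by the function equal to $f(y)-\langle d_N,y\rangle$ at $u=Fy$ and to $+\infty$ off the range of $F$.

This gives an instance of the general model in $\mathbb R^{N-1}$ whose points are the unit vectors and the origin. The weights $\bar p$ remain optimal, and their covariance matrix is bounded below in terms of $\delta$ and $N$. If $Z'$ is the new Gaussian vector, then $F^TZ'$ has the law of $Z$. The lexicographic order of the points $y$ extends to a lexicographic order with respect to some basis of linear forms on $\mathbb R^{N-1}$.

We may therefore assume that $N=s+1$, that $d_1,\dots,d_s$ are the unit vectors, that $d_{s+1}=0$, and that the order is defined by a basis $u_1,\dots,u_s$ of $\mathbb R^s$. We may also assume that $n$ is large. In this situation

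$$\rho_{\nu,p}(x)=\Pr(S_\nu(p)=x)\qquad\text{for }x\in\mathbb Z^s.\tag{5.3}$$

*Step 2: tie-breaking.* Put $\eta(\tau)=-\sum_l\tau^lu_l$. For each polyhedron in $\mathcal F_n$, either $\eta(\tau)$ is an interior point for all small $\tau>0$, or it lies outside for all small $\tau>0$. So there is $\tau_n>0$, independent of the sample, such that $\eta(\tau)$ is generic and $y_n(\eta(\tau))$ is constant for $0<\tau\le\tau_n$.

By closedness of subdifferentials, this point belongs to $Y_n(0)$. It maximizes $\langle\eta(\tau),\cdot\rangle$ there for all small $\tau$, so it equals $\hat y_n$. Fix such a vector $\eta$ with $n\|\eta\|\le1$. By Lemma 4.1, in which $f$ now stays fixed, it suffices to bound $d_{TV}(y_n(\eta),y(Z_n))$ uniformly over regular pairs $(P,f)$.

*Step 3: verification of* (4.3). Let $G^-$ consist of the points $v\in G$ for which the ball in $\operatorname{aff}G$ with center $v$ and radius $K_1/n$ lies in $G$. The constant $K_1$ is chosen below.

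Fix a cell $R$ and a basis $E$. The vectors $a_e$, $e\in E$, are linearly independent, so $E$ is a forest on $\{1,\dots,s+1\}$. Extend it to a spanning tree, with additional edge vectors $b_1,\dots,b_{s-j}$. The edge vectors of a spanning tree generate every $d_i-d_{s+1}$ over $\mathbb Z$. Hence the $a_e$ and $b_l$ form a basis of the lattice $\mathbb Z^s$. For a bounded vector $o$ we have

$$n(G-\eta)-\Pi_E=(nG-o)-\sum_{e\in E}[0,1]\,a_e.\tag{5.4}$$

The affine hull of $nG-o$ is parallel to $T^\perp$, which is complementary to the span of the $a_e$. Its points $x(\beta)$ can thus be parametrized by their $b$-coordinates $\beta\in\mathbb R^{s-j}$. The lattice basis has determinant $\pm1$, so the substitution $x(\beta)=nv-o$ gives

$$d\beta=\operatorname{vol}_E\,n^{s-j}\,dv.$$

For integer $\beta$, let $k(\beta)\in\mathbb Z^s$ be obtained from $x(\beta)$ by rounding its $a$-coordinates down. The points $k(\beta)$ are distinct, and $k(\beta)$ belongs to the set (5.4) if $x(\beta)\in nG-o$.

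Let $v\in G^-$ correspond to $\beta\in\mathbb R^{s-j}$. The distance between $x(\lfloor\beta\rfloor)$ and $x(\beta)$ is bounded by a constant that depends only on $R$ and $E$. Choose $K_1$ larger than all these finitely many constants. Then $k(\lfloor\beta\rfloor)$ belongs to (5.4) and has bounded distance from $nv$. By (4.2), (5.3), and Lemma 3.1,

$$\Pr\big(S_{n-j}(p(y))=k(\lfloor\beta\rfloor)\big)\ge n^{-s}h_n(v-Dp(y)).$$

Integrate over the $\beta$ that correspond to $G^-$. Each integer vector is the value of $\lfloor\beta\rfloor$ on a set of measure at most one. This proves (4.3) with $h=h_n$.

*Step 4: the exceptional set.* Fix a cell. If $z=v-Dp(y)$ with $y\in R$ and $v\in G$, then the projection of $z$ onto $T$ determines $y$. Indeed, the projection of $v$ is constant on $G$, and $Q_P$ is strictly convex on $\operatorname{aff}R$.

Given the projection of $Z_n$ onto $T$, the part of $\mathcal N$ belonging to $R$ thus confines the $T^\perp$-component of $Z_n$ to one translate of $G\setminus G^-$. This set is covered by slabs of width $K_1/n$, one for each facet of $G$. The conditional law of that component is normal with covariance at least $(Kn)^{-1}I$. Hence $\Pr(Z_n\in\mathcal N)\le Kn^{-1/2}$, and Lemma 4.2 completes the proof. ∎

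*Remark 5.4.* All optimal weights are positive if $\bar y$ is an interior point of the support of $\mu$, since the normal cone to $M_D$ at a vertex has interior points. Total variation does not increase under measurable maps. Theorem 5.3 therefore covers the true cost $f(\hat y_n)+Q_\mu(\hat y_n)$ of the computed decision. It also covers the random set $\sigma(\hat y_n)$, which is all of $\psi_n$ whenever $A\psi_n$ is a singleton.

We close with examples on the rate and the hypotheses. In the first three, $m=s=1$, $A=1$, and $\tilde Q(t)=|t|$.

*Example 5.5* (the rate is optimal). Let $g=0$ and $C=\mathbb R$, let $\mu$ be uniform on $[0,1]$, and let $n$ be even. Then $\frac12\in\psi_n$ with probability $b_n=\binom n{n/2}2^{-n}\sim\sqrt{2/(\pi n)}$, whereas $\frac12\in\psi_\mu(Z_n)$ with probability zero. Also $\Pr(\hat y_n\le\frac12)=\frac12+\frac12b_n$, whereas $\Pr(\hat y(Z_n)\le\frac12)=\frac12+O(1/n)$. The order $n^{-1/2}$ is thus attained in Theorems 5.1 and 5.3.

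*Example 5.6* (exceptional costs). Let $g(x)=-x$ and $C=[0,1]$, so that $c\in\mathcal H$. Let $\mu$ put mass $1/n$ at $1$ and the rest at $0$. With probability $(1-1/n)^n$ all observations vanish, and then $\psi_n=[0,1]$. On the other hand, $\frac12\in\psi_\mu(Z_n)$ requires $Z_n=-2/n$, which has probability zero. So (5.1) does not hold uniformly in $\mu$.

*Example 5.7* (quadratic costs). Let $g(x)=x^2/2$ and $C=\mathbb R$. Let $\mu$ put mass $\beta\in(0,1)$ at $3$ and the rest at $-3$. Then $\psi_n=\{2\beta_n-1\}$, where $\beta_n$ is the empirical frequency of $3$. The set $\psi_\mu(Z_n)$ contains any given point of $(-3,3)$ with probability zero. The total variation distance is therefore one, and Theorem 5.3 does not extend to quadratic costs. Taking $\beta=1/n$ and $B=\{-1\}$ shows that the covariance bound in Theorem 5.1(a) cannot be omitted.

*Example 5.8* (small weights). Let $m=1$, $s=2$, $Ax=(x,x)$, $C=\mathbb R$, $g(x)=x$, and $\tilde Q(t)=|t_1|+|t_2|$. Here $\mathcal H=\{-2,0,2\}$, so Theorem 5.1(b) applies. Let $\omega=(X,X+\frac12)$, with $X$ uniform on $\{1,\dots,M\}$.

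The smallest empirical solution is the $\lceil n/2\rceil$th smallest of the $2n$ observed coordinates. For fixed $n$ and $M\to\infty$, the observed values of $X$ are distinct with probability tending to one. On that event, the parity of $\lceil n/2\rceil$ decides whether the solution is an integer.

The perturbed true solution is a quantile of the uniform distribution on $\{1,\frac32,\dots,M+\frac12\}$. Its level is normal with mean $\frac14$ and with variance tending to $3/(16n)$. The probability that this solution exists and is not an integer thus tends to $\frac12-O(1/n)$. For large $n$ and then large $M$, the total variation distance exceeds $\frac13$. Hence the lower bound on the weights in Theorem 5.3 cannot be omitted, even where (5.1) holds for all distributions.

*Remark 5.9.* The constants involve minima over finite families of polyhedra, and we make no claim about their growth with the dimension. The proofs use the fact that only finitely many slopes $d_i$ occur. They do not cover continuously distributed recourse costs or technology matrices.
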